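# A note on parametrically guided Nadaraya–Watson estimators whose guide may vanish

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glad (1998b) expanded the unconditional bias and variance of a guided Nadaraya–Watson estimator, assuming that the limiting guide is bounded away from zero. We drop this assumption, in any dimension $d$. For a stabilised estimator, which agrees with the original one where the fitted guide is not small, we prove uniform expansions for smooth bounded guides with arbitrary zeros, under smoothness and fourth moment conditions. For asymptotically linear parameter estimators and bandwidths that are not too small, we also find the leading effect of estimating the guide. The original estimator need not have a mean. We find its limit laws when the guide has simple zeros, assuming a compactly supported kernel, a second order expansion of the parameter estimator, and regularity of the response and bandwidth. Its error near a zero is asymptotically Cauchy, and its integrated squared error is of order $h^{2-d}$. It is then inconsistent for $d\ge2$, even under a correct parametric model.

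**Key words:** bias reduction, Cauchy limit, kernel regression, Lévy distribution, parametric start, unconditional moments, vanishing guide.

## Introduction

A guided regression estimator divides the responses by a fitted parametric curve, smooths the ratios, and multiplies back. The idea is due to Hjort and Glad (1995) and Glad (1998a). Theorem 2 of Glad (1998b) gives the unconditional mean and variance of the Nadaraya–Watson version, for an asymptotically linear parameter estimator and a limiting guide $m_0$ with $|m_0|>\delta>0$.

First order theory has since been developed for a family joining multiplicative and additive corrections (Martins-Filho, Mishra and Ullah 2008), for quasi-likelihood (Fan, Wu and Feng 2009) and for censored data (Talamakrouni, El Ghouch and Van Keilegom 2015); see also Lee, Mammen, Nielsen and Park (2020). As far as we know, results that involve division by the guide all exclude its zeros. Fan, Wu and Feng (2009, Remark 1) point out the difficulty. One can avoid it by shifting the responses or by correcting additively, but this changes the estimator everywhere and leaves open what the original estimator does.

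Sections 1 and 2 treat an estimator that is altered only where the guide is small. Theorem 1, for a fixed start, is a routine extension of known results. Theorem 2 improves Glad's theorem in three respects:

- It puts no condition on the zeros of the guide, and it is uniform in $x$.
- The first order risk formula holds for every consistent parameter estimator with values in a compact box.
- For asymptotically linear estimators, the effect of estimation, of order $h^2/n$, is found explicitly when $nh^{d+2}\to\infty$.

Our smoothness and moment conditions are stronger than those listed by Glad. Some strengthening is needed. A remainder $O(h^4)$ requires more than two derivatives, and Section 3 gives an example that satisfies her conditions but in which the mean does not exist.

Section 3 concerns the unaltered estimator. Theorem 3 shows what replaces the usual expansions when the guide has simple zeros. The error is then governed by design points within about $1/n$ of the fitted zero set, while fitting the guide to the same data moves that set by about $n^{-1/2}$. A Taylor expansion in the parameter is therefore not available. Nevertheless, under Condition 3 below, estimation has no effect on the limit laws.

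## 1 Stabilised estimators with a fixed start

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in R^d\times R$, with design density $f$, regression function $m$ and conditional variance $\sigma^2$. Write $N=nh^d$, $K_h(t)=h^{-d}K(t/h)$ and

$$K_i=K((X_i-x)/h),\qquad A=\sum_i K_i,\qquad w_i=K_i/A,$$

with $w_i=0$ if $A=0$. Positive constants $c,C$ may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

Fix a positive function $s\in C^\infty(R)$. For a non-random guide $m_0$, put

$$m^*(x)=m_0(x)+\sum_i w_i\{Y_i-m_0(X_i)\}\frac{s(m_0(x))}{s(m_0(X_i))}.\tag{1}$$

The choice we have in mind has $s(t)=|t|$ for $|t|\ge\delta$. Suppose that $A>0$, and that the guide is at least $\delta$ throughout the kernel window, or at most $-\delta$ throughout it. Then Eq.(1) reduces to Glad's estimator $\sum_iw_iY_im_0(x)/m_0(X_i)$. The form of Eq.(1) is borrowed from Martins-Filho, Mishra and Ullah (2008), who use a power of the guide in place of $s$.

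**Condition 1** *Let $S$ be a bounded open set and $D\subset S$ a compact set.*

1. *The density $f$ is bounded, $f\in C^4(S)$, and $f>0$ on $S$.*
2. *$\mathrm E(Y^4|X)$ is bounded, $m\in C^4(S)$, and $\sigma^2\in C^2(S)$.*
3. *$K$ is a bounded density with $K(-t)=K(t)$ and $\int|t|^4K(t)\,dt<\infty$.*

With $\Sigma_K=\int tt^TK(t)\,dt$, define

$$\mathcal Lg=\tfrac12\mathrm{Tr}(\Sigma_K\nabla^2g)+\frac{\nabla g^T\Sigma_K\nabla f}{f},\qquad b=s(m_0)\,\mathcal L\Big\{\frac{m-m_0}{s(m_0)}\Big\},\qquad v=\frac{\sigma^2}{f}\int K^2 .$$

For the choice of $s$ above, $b$ equals Glad's coefficient $m_0\mathcal L(m/m_0)$ wherever $|m_0|>\delta$. It vanishes everywhere if $m=m_0$.

**Theorem 1** *Let $m_0\in C^4(S)$ be bounded on the support of $f$. Under Condition 1, as $h\to0$ and $N\to\infty$, uniformly for $x\in D$,*

$$\mathrm E\,m^*(x)=m(x)+h^2b(x)+O(h^4+h^2/N+e^{-cN}),\tag{2}$$

$$\mathrm{Var}\,m^*(x)=v(x)/N+O(h^2/N+N^{-2}).\tag{3}$$

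**Proof** For a function $\varphi(X,Y)$, write $\varphi_i=\varphi(X_i,Y_i)$ and

$$\langle\varphi\rangle=\frac{\mathrm EK_1\varphi_1}{\mathrm EK_1},\qquad \xi_\varphi=\frac{\sum_iK_i(\varphi_i-\langle\varphi\rangle)}{\mathrm EA},\qquad \Delta_\varphi=\sum_iw_i(\varphi_i-\langle\varphi\rangle).$$

With $\tau=A/\mathrm EA-1$ we have the exact identities

$$\Delta_\varphi=\xi_\varphi-\tau\Delta_\varphi=\xi_\varphi-\tau\xi_\varphi+\tau^2\Delta_\varphi .\tag{4}$$

This treatment of a ratio is standard; see Doukhan and Lang (2009).

Say that $\varphi$ has *order* $j\in\{0,1\}$ if $\mathrm E(|\varphi|^4|X=z)\le C\min(1,|z-x|)^{4j}$. Since $\mathrm EA\asymp N$, Rosenthal's inequality then gives $\|\xi_\varphi\|_4=O(h^jN^{-1/2})$. It also gives $\|\tau\|_p=O(N^{-1/2})$ for each $p$. If $\tau\ge-1/2$, then $|\Delta_\varphi|\le2|\xi_\varphi|$. The event $\tau<-1/2$ depends only on the design and has probability $O(e^{-cN})$, by Bernstein's inequality. The fourth moment of $\Delta_\varphi$ given the design is bounded. Hence

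$$\|\Delta_\varphi\|_4=O(h^jN^{-1/2}+e^{-cN}).\tag{5}$$

Now let

$$\Psi(z,y)=m_0(x)+\{y-m_0(z)\}\,s(m_0(x))/s(m_0(z)),\qquad \psi(z)=\Psi(z,m(z)).$$

Then $\Psi$ has order 0, and

$$m^*(x)=\langle\Psi\rangle+\Delta_\Psi+1\{A=0\}\{m_0(x)-\langle\Psi\rangle\}.\tag{6}$$

The last term is $O(e^{-cN})$ in $L^4$. Taylor's formula and the symmetry of $K$ give $\langle\Psi\rangle=\langle\psi\rangle=m(x)+h^2b(x)+O(h^4)$.

The weights depend on $X_i$ only through the unordered pair $\{X_i,2x-X_i\}$. Conditioning on these pairs shows that $\mathrm E\Delta_\Psi=\mathrm E\Delta_\varphi$, where

$$\varphi(x+t)=\frac{(\psi f)(x+t)+(\psi f)(x-t)}{f(x+t)+f(x-t)}-m(x)=O(\min(1,|t|^2)).$$

For this function $\|\xi_\varphi\|_2=O(h^2N^{-1/2})$. The argument for Eq.(5) gives $\|\Delta_\varphi\|_2=O(h^2N^{-1/2}+e^{-cN})$. Thus $\mathrm E\Delta_\Psi=-\mathrm E\tau\Delta_\varphi=O(h^2/N+e^{-cN})$, which proves Eq.(2).

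By Eq.(4), Eq.(5) and Hölder's inequality,

$$\mathrm{Var}\,\Delta_\Psi=\mathrm E\xi_\Psi^2-2\,\mathrm E\tau\xi_\Psi^2+O(N^{-2}).$$

Only the $n$ diagonal terms contribute to $\mathrm E\tau\xi_\Psi^2$, so it is $O(N^{-2})$. Finally,

$$\mathrm E\{(\Psi-\langle\Psi\rangle)^2|X=z\}=\sigma^2(z)\frac{s^2(m_0(x))}{s^2(m_0(z))}+O(|z-x|^2+h^4).$$

Since $K^2$ is symmetric, $\mathrm E\xi_\Psi^2=\{v(x)+O(h^2)\}/N$. This proves Eq.(3). $\square$

For $d=1$ we have $h^2/N=h/n$, the remainder in Glad (1998b). The additional term $N^{-2}$ cannot be omitted. Take the uniform kernel, a locally constant $f$, and $m=m_0=\sigma=1$. The variance is then $\mathrm E(B^{-1};B>0)$, where $B$ is binomial with mean $\lambda=N/v(x)$. Using $B^{-1}\ge(B+1)^{-1}+\{(B+1)(B+2)\}^{-1}$, this is at least $\lambda^{-1}+(1+o(1))\lambda^{-2}$. The second term is not $O(h/n)$ when $nh^3\to0$.

## 2 Stabilised estimators with a parametric start

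We now fit the guide to the same sample.

**Condition 2** *The estimator $\hat\beta$ takes values in a compact box $\mathcal B\subset R^q$ with interior point $\beta_0$. The function $m(z,\beta)$ is infinitely differentiable on $R^d\times\mathcal B$. It and each of its $\beta$-derivatives are bounded for $z$ in the support of $f$ and $\beta\in\mathcal B$.*

Put $m_0=m(\cdot,\beta_0)$, and let $\check m$ be the estimator in Eq.(1) with guide $m(\cdot,\hat\beta)$. Let $\Psi_\beta$ and $b_\beta$ be $\Psi$ and $b$ for the guide $m(\cdot,\beta)$. Dots denote $\beta$-derivatives at $\beta_0$, and bars denote sample means.

Parts of the next theorem use the representation

$$\hat\beta-\beta_0=\bar I+\epsilon_n,\qquad \mathrm EI=0,\quad \mathrm E(|I|^4|X)\le C,\quad\|\epsilon_n\|_2=O(1/n),\tag{7}$$

where $I=I(X,Y)$. In that case we write $\chi_x(z)=\mathrm E(\dot\Psi^TI|X=z)$.

**Theorem 2** *Assume Conditions 1 and 2, $h\to0$ and $N\to\infty$. The following hold uniformly for $x\in D$, whatever the zeros of the guide.*

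*(a) For any $\hat\beta$, with $\eta=\|\hat\beta-\beta_0\|_4$,*

$$\|\check m(x)-m^*(x)\|_2=O\{\eta(h^2+hN^{-1/2})+e^{-cN}\}.$$

*If $\hat\beta\to\beta_0$ in probability, then*

$$\mathrm E\{\check m(x)-m(x)\}^2=h^4b^2(x)+v(x)/N+o(h^4+1/N).$$

*If $\eta=O(N^{-1/2})$, then $\check m$ satisfies Eq.(3).*

*(b) Under Eq.(7), $\check m$ satisfies both Eq.(2) and Eq.(3).*

*(c) Assume Eq.(7) and $Nh^2\to\infty$, and let $\mathrm E(I|X=\cdot)$ and $\mathrm E(YI|X=\cdot)$ belong to $C^2(S)$. Then*

$$\mathrm E\check m(x)-\mathrm Em^*(x)=\frac{h^2}{n}\Big[\dot b(x)^T\{n\mathrm E\epsilon_n-\mathrm E(I|X=x)\}+\tfrac12\mathrm{Tr}\{\ddot b(x)\,\mathrm EII^T\}+\mathcal L\chi_x(x)+o(1)\Big],$$

$$\mathrm{Var}\,\check m(x)-\mathrm{Var}\,m^*(x)=\frac{2h^2}{n}\big[\dot b(x)^T\mathrm{Cov}(I,Y|X=x)+o(1)\big].$$

**Proof** By Eq.(6), the estimator with guide $m(\cdot,\beta)$ equals $\langle\Psi_\beta\rangle+G(\beta)$, where

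$$G(\beta)=\Delta_{\Psi_\beta}+1\{A=0\}\{m(x,\beta)-\langle\Psi_\beta\rangle\}.$$

The expansion $\langle\Psi_\beta\rangle=m(x)+h^2b_\beta(x)+O(h^4)$ holds uniformly in $\beta$. Applying the same Taylor argument to the $\beta$-derivatives of $\Psi_\beta$ shows that it may be differentiated term by term.

Since $\Psi_\beta(x,y)=y$ for all $\beta$, each $\beta$-derivative of $\Psi_\beta$ vanishes at $z=x$. It therefore has order 1, uniformly in $\beta$. On a box in $R^q$, the supremum of a smooth function is at most a constant times the sum of the $L^1(\mathcal B)$ norms of its derivatives of orders $0,\dots,q$. Minkowski's inequality and Eq.(5) now give

$$\Big\|\sup_{\mathcal B}\big(|\nabla G|+|\nabla^2G|\big)\Big\|_4=O(hN^{-1/2}+e^{-cN}).\tag{8}$$

The mean value theorem and Hölder's inequality give the bound in (a). Since $\mathcal B$ is bounded, consistency implies $\eta\to0$, and the risk formula follows from Theorem 1. If $\eta=O(N^{-1/2})$, the Cauchy–Schwarz inequality shows that the two variances differ by

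$$O(h^2/N+hN^{-3/2}+e^{-cN})=O(h^2/N+N^{-2}).$$

Assume Eq.(7) from now on. Boundedness of $\mathcal B$ gives $\eta^4\le C\mathrm E|\bar I|^4+C\mathrm E|\epsilon_n|^2=O(n^{-2})$, so Eq.(3) holds. Expanding $G$ to second order and using Eq.(8), we obtain

$$\check m-m^*=\{\langle\Psi_{\hat\beta}\rangle-\langle\Psi\rangle\}+\Delta_{\dot\Psi}^T\bar I+r_n,\qquad\|r_n\|_{4/3}=O(n^{-1}hN^{-1/2}+e^{-cN}).\tag{9}$$

Here $\langle\Psi_{\hat\beta}\rangle$ means $\langle\Psi_\beta\rangle$ evaluated at $\hat\beta$. The term in braces is $\langle\dot\Psi\rangle^T\bar I$ plus a term that is $O(h^2/n)$ in $L^2$.

We need two covariance formulae, in the first of which $\varphi$ has order $j$:

$$\mathrm E\Delta_\varphi\bar I=n^{-1}\big\langle(\varphi-\langle\varphi\rangle)I\big\rangle+O(n^{-1}h^jN^{-1/2}+e^{-cN}),\tag{10}$$

$$\mathrm E\Delta_\Psi\Delta_{\dot\Psi}^T\bar I=O(n^{-1}hN^{-1/2}+e^{-cN}).\tag{11}$$

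Let a prime indicate deletion of the first observation. Primed quantities are independent of that observation and also satisfy Eq.(5). For a symmetric statistic $T$ we have $\mathrm ET\bar I=\mathrm E(T-T')I_1$. Moreover,

$$d_\varphi:=\Delta_\varphi-\Delta'_\varphi=w_1(\varphi_1-\langle\varphi\rangle-\Delta'_\varphi).$$

The event $A'<\mathrm EA/2$ contributes $O(e^{-cN})$, by Hölder's inequality. Outside it,

$$w_1\le\frac{2K_1}{\mathrm EA},\qquad\Big|w_1-\frac{K_1}{\mathrm EA}\Big|\le\frac{CK_1}{\mathrm EA}\Big(\Big|\frac{A'}{\mathrm EA}-1\Big|+\frac1N\Big).$$

We also have $\mathrm EK_1|I_1|/\mathrm EA=O(1/n)$ and $\mathrm EK_1|\varphi_1-\langle\varphi\rangle||I_1|/\mathrm EA=O(h^j/n)$. Independence gives Eq.(10).

For Eq.(11), deletion changes $\Delta_\Psi\Delta_{\dot\Psi}$ by

$$d_\Psi\Delta'_{\dot\Psi}+\Delta'_\Psi d_{\dot\Psi}+d_\Psi d_{\dot\Psi}.$$

After multiplication by $I_1$, the same bounds give $O(n^{-1}hN^{-1/2})$ for the first two terms and $O(n^{-1}hN^{-1})$ for the third, up to $O(e^{-cN})$.

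Eq.(9) and Eq.(10) imply $\mathrm E(\check m-m^*)=O(h/n+e^{-cN})$. As $h/n\le h^2/N$, this proves (b).

In (c) we have $hN^{-1/2}=o(h^2)$. Also $N\ge n^{2/(d+2)}$ eventually, so the exponential terms are negligible. By Taylor's formula, the term in braces in Eq.(9) has mean

$$h^2\dot b^T\mathrm E\epsilon_n+\frac{h^2}{2n}\mathrm{Tr}(\ddot b\,\mathrm EII^T)+o(h^2/n).$$

Since $\chi_x(x)=0$, Eq.(10) gives

$$n\,\mathrm E\Delta_{\dot\Psi}^T\bar I=\langle\chi_x\rangle-\langle\dot\Psi\rangle^T\langle I\rangle+o(h^2)=h^2\{\mathcal L\chi_x(x)-\dot b^T\mathrm E(I|X=x)+o(1)\}.$$

This proves the formula for the mean.

By (a), $\mathrm{Var}(\check m-m^*)=o(h^2/n)$. By Eq.(5) and Eqs.(9)–(11),

$$\mathrm{Cov}(m^*,\check m-m^*)=\langle\dot\Psi\rangle^T\mathrm E\Delta_\Psi\bar I+o(h^2/n)=\frac{h^2}{n}\{\dot b^T\mathrm{Cov}(I,Y|X=x)+o(1)\}.$$

The formula for the variance follows. $\square$

If $s(t)=|t|$ for $|t|\ge\delta$, and $|m(z,\beta)|\ge\delta$ on all of $R^d\times\mathcal B$, then $\check m$ is Glad's estimator whenever $A>0$. In that case Theorem 2 applies to the original estimator.

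## 3 The original estimator with a start that may change sign

We turn to

$$\hat m(x)=\sum_{i:\,w_i>0}w_iY_i\,\frac{m(x,\hat\beta)}{m(X_i,\hat\beta)} .$$

A lower bound on $|m_0|$ alone does not give this estimator a mean. Let $X$ be uniform on $(0,1)$, let $Y-1$ be standard normal and independent of $X$, and fit $\beta_1+\beta_2z$ by least squares. Then $m_0\equiv1$. Take $n\ge3$ and $x\in(0,1)$. Given the design, $\hat\beta$ has a positive normal density and is independent of the residuals $e_i$, which are almost surely non-zero. If $w_1>0$, then

$$\hat m(x)=(\hat\beta_1+\hat\beta_2x)\Big\{1+\sum_i\frac{w_ie_i}{\hat\beta_1+\hat\beta_2X_i}\Big\}.$$

As a function of $\hat\beta$, this has a simple pole along the line $\hat\beta_1+\hat\beta_2X_1=0$. Hence $\mathrm E|\hat m(x)|=\infty$ whenever $P(w_1>0)>0$.

We therefore study the unconditional distribution. Let $\mathcal Z=\{z\in S:m_0(z)=0\}$, and let $d\zeta$ be surface measure on $\mathcal Z$ (counting measure if $d=1$).

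**Condition 3**

1. *$\nabla m_0\ne0$ on $\mathcal Z$.*
2. *$K$ is Lipschitz, spherically symmetric, and supported by the unit ball.*
3. *For centred, square integrable vectors $I(X,Y)$ and $J(X,Y)$ and a continuous function $Q$,*
$$\hat\beta-\beta_0=\bar I+n^{-1}Q(\sqrt n\,\bar J)+o_P(1/n).$$
4. *$Y=y(X,U)$ with $U$ independent of $X$. On $S$, the functions $y(z,U)$ and $I(z,y(z,U))$ are Lipschitz in $z$ with constant $M(U)\ge1$, and $|y(z,U)|\le M(U)$, where $\mathrm EM^2<\infty$.*

A fixed guide corresponds to $I=0$ and $Q=0$. For least squares in a linear family $\beta^Tp(z)$, put $H=\mathrm Epp^T$, assumed invertible, and $I=H^{-1}p(X)\{Y-m_0(X)\}$. Then item 3 holds, since

$$\hat\beta-\beta_0=\bar I-H^{-1}(\overline{pp^T}-H)\bar I+O_P(n^{-3/2}).$$

Item 4 then holds in the model $Y=m(X)+\sigma(X)U$ with $m$ and $\sigma$ Lipschitz on $S$. The errors need not have a density.

Let $\omega\ge0$ be continuous with support in $D$, and let $k$ be the one-dimensional marginal of $K$. Put

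$$\mathrm{ISE}=\int(\hat m-m)^2\omega^2\,dx,\qquad\mu(z)=\mathrm E|y(z,U)|,\qquad\kappa^2=\int t_1^2K^2(t)\,dt,$$

$$\ell(u)=\mathrm{p.v.}\int\frac{(u-t)k(u-t)}{t}\,dt .$$

Below, $W$ and the $W_z$ are independent standard Cauchy variables, and $Z$ is standard normal.

**Theorem 3** *Assume Conditions 1–3, $h\to0$ and $nh^{\max(d,2)}/\log^2n\to\infty$. Then $\hat m$ is well defined on $D$ with probability tending to one, and the following limits hold in distribution.*

*(a) If $z_0\in\mathcal Z$, $u\in R$ and $x_n=z_0+hu\nabla m_0(z_0)/|\nabla m_0(z_0)|$, then*

$$\hat m(x_n)-m(x_n)\to m(z_0)\ell(u)+\pi\mu(z_0)|u|k(u)\,W.$$

*(b) If $d=1$, then*

$$h^{-1}\mathrm{ISE}\to\pi^2\kappa^2\sum_{z\in\mathcal Z}\omega^2(z)\{m^2(z)+\mu^2(z)W_z^2\}.$$

*(c) If $d\ge2$, then*

$$h^{d-2}\mathrm{ISE}\to2\pi\kappa^2\Big(\int_{\mathcal Z}\omega\mu\,d\zeta\Big)^2Z^{-2}.$$

Cauchy limits for averages of reciprocals of independent variables are classical (Feller 1971). Their connection with shift invariance is developed by Aizenman and Warzel (2015). The main task below is to handle poles that are located by the same data.

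**Proof** *Step 1: a common form.* Let $\hat f(x)=A/N$, $\tilde m(x)=\sum_iw_iY_i$ and

$$F_x(z,\beta)=K_h(z-x)\{m(x,\beta)-m(z,\beta)\}/f(x).$$

When $\hat f(x)>0$,

$$\hat m(x)-\tilde m(x)=\frac{f(x)}{\hat f(x)}\cdot\frac1n\sum_i\frac{Y_iF_x(X_i,\hat\beta)}{m(X_i,\hat\beta)} .$$

For (a), take $D$ to be a small closed ball about $z_0$, and put $F=F_{x_n}$ and $a=h^{d-1}$. For (b) and (c), put $a=1$ and let $F(z,\beta)$ be the element $x\mapsto h^{d/2-1}\omega(x)F_x(z,\beta)$ of $L^2(R^d)$. In both cases $F$ takes values in a Hilbert space, with

$$\|F\|\le C/a,\qquad\|F(z,\beta)-F(z',\beta')\|\le C(|z-z'|/h+|\beta-\beta'|)/a.\tag{12}$$

It vanishes for $z$ outside a set $\mathcal U$, the $h$-neighbourhood of $x_n$ or of $D$, respectively.

Bernstein's inequality on a grid gives $\sup_D|\hat f/f-1|=o_P(1)$, since $K$ is Lipschitz and $N/\log n\to\infty$. Theorem 1 with the zero guide gives $\tilde m(x_n)-m(x_n)=o_P(1)$ and

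$$h^{d-2}\int(\tilde m-m)^2\omega^2=O_P\{h^{d+2}+(nh^2)^{-1}\}=o_P(1).$$

It therefore suffices to find the limit of $R_n$ in (a), and of $\|R_n\|^2$ in (b) and (c), where

$$R_n=\frac1n\sum_i\frac{Y_iF(X_i,\hat\beta)}{m(X_i,\hat\beta)} .$$

*Step 2: a slab around the zero set.* Let $\Gamma$ be the part of $\mathcal Z$ in a fixed compact neighbourhood of $D$ inside $S$. The flow of $\nabla m_0/|\nabla m_0|^2$ gives smooth coordinates $z=\Phi(\zeta,t)$, with $\zeta\in\Gamma$, $|t|\le t_0$ and $m_0(\Phi(\zeta,t))=t$. The volume element is $j(\zeta,t)\,d\zeta\,dt$, where $j(\zeta,0)=1/|\nabla m_0(\zeta)|$. For small $t_0$ and $h$, these coordinates cover $\mathcal U\cap\{|m_0|\le t_0\}$.

The bandwidth assumption allows us to choose $\rho=\rho_n$ with

$$\max\{n^{-1/2},(na)^{-1}\}\ll\rho\ll\min\{h/\log n,(na)^{-1/3}\}.\tag{13}$$

Let $\Gamma_n=\{\zeta\in\Gamma:|\zeta-z_0|\le(|u|+2)h\}$ in (a), and $\Gamma_n=\Gamma$ otherwise. The slab $\mathcal T=\Phi(\Gamma_n\times[-\rho,\rho])$ contains $\mathcal U\cap\{|m_0|\le\rho\}$ for large $n$. Integration in the new coordinates gives

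$$P(X\in\mathcal T)\le Ca\rho,\qquad\mathrm E\{m_0(X)^{-2};\,X\in\mathcal U\setminus\mathcal T\}\le Ca/\rho.\tag{14}$$

Consider the terms of $R_n$ with $X_i\in\mathcal U\setminus\mathcal T$. With probability tending to one, all of them have $|m(X_i,\hat\beta)|\ge|m_0(X_i)|/2$. By Eq.(12) and Eq.(14), replacing $\hat\beta$ by $\beta_0$ changes their sum by $O_P(n^{-1/2}/\rho)$ in norm. The resulting sum has independent terms and total variance $O(1/(na\rho))$. Hence this part of $R_n$ equals $\Pi_n+o_P(1)$, where

$$\Pi_n=\int_{|m_0|>\rho}\frac{m(z)f(z)F(z,\beta_0)}{m_0(z)}\,dz .$$

*Step 3: separating the fit from the normal coordinates.* Let $\mathcal I=\{i:X_i\in\mathcal T\}$. For $i\in\mathcal I$, write

$$X_i=\Phi(\zeta_i,t_i),\qquad Y_i^\circ=y(\zeta_i,U_i),\qquad F_i=F(\zeta_i,\beta_0),\qquad M_i=M(U_i).$$

Let $\mathcal G$ be generated by $\mathcal I$, all the $U_i$, the $X_i$ with $i\notin\mathcal I$, and the $\zeta_i$ with $i\in\mathcal I$. Thus only the $t_i$ are withheld. By independence of the observations and item 4 of Condition 3,

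$$n^2\,\mathrm E|\bar I-\mathrm E(\bar I|\mathcal G)|^2\le n\,\mathrm E\{|I_1-I(\zeta_1,Y_1^\circ)|^2;X_1\in\mathcal T\}\le Cna\rho^3\to0,$$

$$n\,\mathrm E|\bar J-\mathrm E(\bar J|\mathcal G)|^2\le\mathrm E\{|J|^2;X\in\mathcal T\}\to0 .$$

Consequently $\hat\beta=\beta^\circ+o_P(1/n)$, where

$$\beta^\circ=\beta_0+\mathrm E(\bar I|\mathcal G)+n^{-1}Q(\sqrt n\,\mathrm E(\bar J|\mathcal G))$$

is $\mathcal G$-measurable.

Given $\mathcal G$, the $t_i$ are independent, with densities $\{1+O(\rho)\}/(2\rho)$ on $[-\rho,\rho]$. Replace these densities by the uniform one, leaving the law on $\mathcal G$ unchanged. The Kullback–Leibler divergence between the two joint laws is at most $C\rho^2\mathrm E|\mathcal I|=O(na\rho^3)$. By Pinsker's inequality their total variation distance tends to zero. We may therefore assume from now on that the $t_i$ are conditionally uniform.

*Step 4: the terms in the slab.* For $\beta$ near $\beta_0$, the function $t\mapsto m(\Phi(\zeta,t),\beta)$ has derivative $1+O(|\beta-\beta_0|)$. It has a unique zero $\theta(\zeta,\beta)$, which vanishes at $\beta_0$ and is Lipschitz in $\beta$, uniformly in $\zeta$.

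Put $\theta_i=\theta(\zeta_i,\beta^\circ)$ and $V_i=n(t_i-\theta_i)$. Since $\max|\theta_i|=O_P(n^{-1/2})$, we may work on the $\mathcal G$-measurable event that all $\theta_i$ are defined and $|\theta_i|\le\rho/2$. Uniformly in $i\in\mathcal I$,

$$n\,m(X_i,\hat\beta)=\{1+O_P(n^{-1/2})\}\{V_i+o_P(1)\}.\tag{15}$$

Given $\mathcal G$, the $V_i$ are independent and uniform on intervals of length $2n\rho$. Also $\sum_{\mathcal I}M_i^2=O_P(na\rho)$. The conditional probability that some $|V_i|\le\varepsilon$ is at most $\varepsilon|\mathcal I|/(n\rho)$, so $\max|V_i|^{-1}=O_P(1)$. In particular, with probability tending to one no denominator vanishes. Taking conditional expectations of the terms with $|V_i|>\varepsilon$ gives

$$a^{-1}\sum_{\mathcal I}M_i/|V_i|=O_P(\log n),\qquad a^{-1}\sum_{\mathcal I}M_i/V_i^2=O_P(1).$$

By Eq.(12),

$$\|Y_iF(X_i,\hat\beta)-Y_i^\circ F_i\|\le CM_i(\rho/h+|\hat\beta-\beta_0|)/a.$$

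Together with Eq.(13) and Eq.(15), these bounds show that the slab contributes $\sum_{\mathcal I}Y_i^\circ F_i/V_i+o_P(1)$ to $R_n$.

Now put $\alpha_i=\pi V_i/(2n\rho)$ and $W_i=\cot\alpha_i$. Each $\alpha_i$ is conditionally uniform over a full period of the cotangent. Hence, given $\mathcal G$, the $W_i$ are independent and exactly standard Cauchy, whatever the shifts $\theta_i$.

The function $\alpha^{-1}-\cot\alpha$ is odd and bounded on $|\alpha|\le3\pi/4$. At $\alpha_i$ it therefore has conditional mean $O(|\theta_i|/\rho)$ and bounded conditional variance. Replacing $1/V_i$ by $\pi W_i/(2n\rho)$ causes an error with conditional mean $O_P(n^{-1/2}/\rho)$ and total conditional variance $O_P(1/(na\rho))$. We have proved

$$R_n=\Pi_n+\Xi_n+o_P(1),\qquad\Xi_n=\frac{\pi}{2n\rho}\sum_{\mathcal I}W_iY_i^\circ F_i .\tag{16}$$

Let $\gamma_i=\pi|Y_i^\circ|\,\|F_i\|/(2n\rho)$. Then $\mathrm E\sum\gamma_i^2=O(1/(na\rho))\to0$, and Chebyshev's inequality gives

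$$\sum_{\mathcal I}\gamma_i=\pi\int_{\Gamma_n}\frac{\mu f\,\|F(\zeta,\beta_0)\|}{|\nabla m_0|}\,d\zeta+o_P(1).\tag{17}$$

*Step 5: the deterministic term.* Let $P_n(x)$ be the integral $\Pi_n$ with the scalar function $F_x$ in place of $F$. Fix a large constant $C_0$. If $x\in D$ and $|m_0(x)|\le C_0h$, then

$$P_n(x)=\int_{\rho/h}^\infty\frac{L_{n,x}(t)-L_{n,x}(-t)}{t}\,dt,$$

where

$$L_{n,x}(t)=\int_\Gamma\{mfF_x(\cdot,\beta_0)\}(\Phi(\zeta,ht))\,j(\zeta,ht)\,d\zeta .$$

Only a set of $\zeta$ of area $O(h^{d-1})$ contributes. By the scalar form of Eq.(12), the $L_{n,x}$ are uniformly Lipschitz, and their supports lie in a fixed interval. So $P_n(x)=O(1)$.

For $x=x_n$, rescaling about $z_0$ gives $L_{n,x_n}(|\nabla m_0(z_0)|t)\to m(z_0)(u-t)k(u-t)$. By dominated convergence,

$$P_n(x_n)\to m(z_0)\ell(u).\tag{18}$$

If instead $|m_0(x)|>C_0h$, then $|m_0(z)|\ge|m_0(x)|/2>\rho$ throughout the kernel window. The function $(mf)(z)\{m_0(x)/m_0(z)-1\}$ vanishes at $z=x$, and its second derivatives in the window are $O(m_0(x)^{-2})$. Using the symmetry of $K$, we conclude that for all $x\in D$

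$$|P_n(x)|\le C\min\{1,h^2/m_0^2(x)\}.\tag{19}$$

*Step 6: the limits.* In (a), $\Xi_n$ is conditionally Cauchy with scale $\sum\gamma_i$. We have $m_0(x_n)/h\to u|\nabla m_0(z_0)|$ and $h\int K_h(\zeta-x_n)\,d\zeta\to k(u)$. By Eq.(17), the scale tends to $\pi\mu(z_0)|u|k(u)$. With Eq.(16) and Eq.(18), this proves (a).

In (b), $\Gamma$ is finite and $\Pi_n=h^{-1/2}\omega P_n$. The coefficients of the $F(z,\beta_0)$, $z\in\Gamma$, in $\Xi_n$ are conditionally independent Cauchy variables. As in Eq.(17), their scales tend to $\pi\mu(z)f(z)/|m_0'(z)|$. Near each zero put $x=z+hu$. By Eq.(18), Eq.(19) and dominated convergence,

$$\|R_n\|^2\to\sum_z\omega^2(z)\int\{m(z)\ell(u)+\pi\mu(z)W_z\,uK(u)\}^2du .$$

The cross term vanishes, because $\ell$ is even and $uK(u)$ is odd. Moreover $\ell/\pi$ is the Hilbert transform of $uK(u)$, and this transform preserves the $L^2$ norm. Thus $\int\ell^2=\pi^2\kappa^2$, which proves (b).

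In (c), Eq.(19) gives $\|\Pi_n\|^2=O(h^{d-1})\to0$. Uniformly on $\Gamma$ we have $\|F(\zeta,\beta_0)\|\to\kappa\omega|\nabla m_0|/f$. Hence, in probability,

$$\sum\gamma_i\to\gamma=\pi\kappa\int_{\mathcal Z}\omega\mu\,d\zeta .$$

We first show that the cross terms in $\|\Xi_n\|^2$ are negligible. The vectors $F_i$ and $F_j$ are orthogonal unless $|\zeta_i-\zeta_j|\le2h$. Replace $W_i$ by zero when $\gamma_i|W_i|>\Lambda$. This changes something with conditional probability at most $\sum\gamma_i/\Lambda$. The truncated variables $\gamma_iW_i$ are conditionally independent and symmetric, with second moments at most $\Lambda\gamma_i$. The sum of the cross terms then has second moment at most

$$2\Lambda^2\,\mathrm E\sum_{i\ne j}\gamma_i\gamma_j1\{|\zeta_i-\zeta_j|\le2h\}=O(\Lambda^2h^{d-1}).$$

Letting $n\to\infty$ and then $\Lambda\to\infty$, we obtain $\|\Xi_n\|^2=\sum\gamma_i^2W_i^2+o_P(1)$.

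Finally, $\mathrm Ee^{-t^2W^2}=1-2t/\sqrt\pi+O(t^2)$ as $t\downarrow0$. Since $\sum\gamma_i^2\to0$ in probability,

$$\mathrm E\exp\Big(-\lambda\sum\gamma_i^2W_i^2\Big)\to\exp(-2\gamma\sqrt{\lambda/\pi}),\qquad\lambda\ge0.$$

As $\mathrm Ee^{-\lambda/Z^2}=e^{-\sqrt{2\lambda}}$, this is the Laplace transform of $(2\gamma^2/\pi)Z^{-2}$. This proves (c). $\square$

Under the assumptions of Theorem 3, the zeros of the guide decide the global rate. If $m_0$ has no zero in $D$, then for small $\delta$ we have $\hat m=\check m$ on $D$ with probability tending to one, so $\mathrm{ISE}=O_P(h^4+1/N)$. If $m_0$ has a zero at which $\omega\mu>0$, the ISE is of exact order $h^{2-d}$ in probability, even when $m=m_0$:

- For $d=1$ and $h\asymp n^{-1/5}$, it is of order $n^{-1/5}$ instead of $n^{-4/5}$.
- For $d=2$, it converges to a Lévy law.
- For $d\ge3$, it diverges.

Given the zero set, the limits depend neither on the design density nor on the slope of the guide. In all these cases the stabilised estimator keeps the classical integrated risk formula, by Theorem 2.

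**Remark** Some change in the bias formula near a zero is unavoidable in general. If $m\ne0$ at a simple zero of $m_0$, then $m_0\mathcal L(m/m_0)$ is of exact order $m_0^{-2}$ nearby and is not square integrable. By Fatou's lemma, no estimator that has this bias coefficient wherever $m_0\ne0$ can have integrated squared bias $O(h^4)$ around that zero.

The remainder $o_P(1/n)$ in Condition 3 cannot be weakened to $O_P(1/n)$. Suppose that $m_0$ has a zero where $\omega>0$. By Eq.(15), some design point near that zero has $m(X_i,\hat\beta)=O_P(1/n)$. If the family has an intercept, changing it by this amount makes a denominator vanish.

Theorem 3 does not cover multiple zeros, nor the differently weighted estimator of Fan, Wu and Feng (2009).
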